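# The Cost of Fixing the Actuator Schedule in Sparse Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear system with $N$ states and $L$ actuators, at most $s<L$ of which may be active at a time. Joseph and Murthy characterized its controllability through a rank test that asks one schedule of active actuators to serve every target, and they left open the effect of bounding the input magnitude. We determine how much the restriction to one schedule can cost when the size of the input matters. First, we give a delay line with $L=3$ and $s=1$ in which every target in the Euclidean unit ball is reached with inputs of magnitude at most 10, while every fixed schedule needs a magnitude exponential in $N$ for some such target. Next, we show that for every system and horizon there exists a library of at most $\binom Ls^{2N/s}$ schedules that serves each target within a factor polynomial in $N$ and $L$ of its optimal sparse cost. Finally, we compare the worst-case cost over the unit ball under the best fixed schedule with that under target-dependent supports. For fixed $L$, $s$ and any $\ell_p$ input norm, the largest ratio over all systems and horizons is $\binom Ls^{N/s+o(N)}$.

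**Index Terms:** Sparse control, bounded inputs, actuator scheduling, control energy, Kalman rank test, plank theorem.

## I. Introduction

Bandwidth and energy limits often allow a networked controller to use only $s$ of its $L$ actuators at a time. Joseph and Murthy [1] call a system *$s$-sparse-controllable* if it can still be steered between any two states. They proved that this holds exactly when the system is controllable and its transfer matrix has nullity at most $s$.

Their definition lets the active actuators depend on the initial and final states. Their proofs use a Kalman-type rank test, which asks for a single sequence of supports, or *schedule*, that works for all states. The two requirements are equivalent, because a real vector space is not a countable union of proper subspaces. They nevertheless describe different designs:

- With a fixed schedule, the supports are agreed in advance and only the input values are transmitted.
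- With target-dependent supports, the controller also chooses and transmits a schedule for each transfer.

The equivalence says nothing about the size of the inputs, and [1] closes by asking what happens when their $\ell_\infty$ norm is bounded. We show that the equivalence then fails by an exponential factor, and we find its exact growth rate.

### A. Related Literature

*1) Sparse actuator scheduling:* The algorithms in [2]–[4] look for one schedule with $s$ active actuators per step and small control energy; see also the survey [5]. The energy guarantees in [3], [4] are stated relative to the best fixed schedule. On random systems, [3] reports an average energy that exceeds the fully actuated one by a factor roughly proportional to $L/s$. Siami, Olshevsky and Jadbabaie [6] approximate the full Gramian, but limit only the average number of active actuators. Our lower bounds apply to every schedule obeying the per-step limit, however it is computed.

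*2) Target-dependent sparse inputs:* Sparse recovery methods compute an input, and hence a support, for a given transfer [7]. We know of no earlier comparison between the worst-case cost of target-dependent supports and that of the best fixed schedule.

*3) Stabilization by switching:* Stanford and Urbano [8] showed that state-dependent switching can stabilize a family of matrices even when a determinant obstruction rules out every common switching sequence; see also [9]. Our delay line carries this idea over to sparse inputs. Dettmann, Jungers and Mason [10] used a covering argument to bound the per-step advantage of state-dependent switching by the number of modes. Proposition 1 is an argument of the same kind. By itself, it gives a bound that grows exponentially with the horizon.

*4) Tools from geometry and combinatorics:* Our upper bound uses Bang's plank theorem [11], maximum-volume bases as in [12], a disjoint-events count in the style of Bollobás's set-pair inequality [13], and sampling on a net as in [14]. Our lower bound uses linear hashing [15] and the random-translation argument of Erdős and Rényi [16].

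### B. Our Contributions

We address three questions.

- **Q1.** If bounded sparse inputs reach every target in a ball, does one schedule reach them all with a comparable bound?
- **Q2.** How many schedules are needed to serve all targets at nearly optimal cost? Does the number grow with the horizon?
- **Q3.** What is the largest possible loss from using one schedule?

Write $Q=\binom Ls$. Our answers are as follows.

1. Section III answers Q1 negatively. The loss is exponential in $N$ even with three actuators, and with a Gramian whose condition number is bounded independently of $N$.
2. Section IV shows that, for any horizon, $Q^{2N/s}$ schedules suffice up to a factor polynomial in $N$ and $L$. For fixed $L$ and $s$, $Q^{N/s+o(N)}$ schedules suffice up to a factor $e^{o(N)}$. These are existence results.
3. Section V shows that, for fixed $L$ and $s$, the largest loss in worst-case cost is $Q^{N/s+o(N)}$. The systems attaining this rate are time-invariant but, unlike those of Section III, they use widely separated scales.

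**Notation:** We write $[L]=\{1,\dots,L\}$, $e_i$ for a standard basis vector, and $H_j$ for the $j$th column of $H$. For an input sequence $u=(u_t)$, $\|u\|_p$ is the $\ell_p$ norm of all its entries together. Throughout, $1\le s<L$, $Q=\binom Ls$, $1\le p\le\infty$ and $1/p+1/q=1$.

## II. System Model

As in [1], the state evolves according to
$$x_k=Dx_{k-1}+Hh_k,\qquad D\in\mathbb R^{N\times N},\quad H\in\mathbb R^{N\times L},$$
and each $h_k$ has at most $s$ nonzero entries. Fix a finite horizon $K$, and call $u_t=h_{K-t}$ the input at *lag* $t$. A transfer from $x_0$ to $x_K$ is described by its *target* $x=x_K-D^Kx_0$, and it requires
$$x=\sum_{t=0}^{K-1}D^tHu_t. \tag{1}$$

A *schedule* is a sequence $\mathcal S=(\mathcal S_0,\dots,\mathcal S_{K-1})$ of $s$-element subsets of $[L]$. Let $c_{\mathcal S}(x)$ be the least value of $\|u\|_p$ among solutions of (1) with each $u_t$ supported in $\mathcal S_t$. It is infinite if there is no solution. For $p=\infty$ this cost is the peak magnitude, and for $p=2$ its square is the energy.

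**Definition 1 (Scheduling gap).** Let
$$C_{\rm fix}=\min_{\mathcal S}\ \sup_{\|x\|_2\le1}c_{\mathcal S}(x),\qquad C_{\rm free}=\sup_{\|x\|_2\le1}\ \min_{\mathcal S}c_{\mathcal S}(x).$$
When $C_{\rm fix}$ is finite, the *scheduling gap* is $C_{\rm fix}/C_{\rm free}\ge1$. Its supremum over all $D$, $H$ and $K$ with finite $C_{\rm fix}$ is denoted by $\Gamma_p(N,L,s)$.

The Kalman-type rank test of [1] holds at horizon $K$ exactly when $C_{\rm fix}<\infty$. A change of state coordinates shows that $\Gamma_p$ is the same for any centered ellipsoid of targets.

We also use a dual description. The set $\{x:c_{\mathcal S}(x)\le1\}$ is compact, convex and symmetric, with support function
$$\phi_{\mathcal S}(y)=\big\|(y^{\mathsf T}D^tH_j)_{0\le t<K,\ j\in\mathcal S_t}\big\|_q .$$
Consequently,
$$\phi_{\mathcal S}\le\lambda\phi_{\mathcal S'}\ \Longrightarrow\ c_{\mathcal S'}\le\lambda c_{\mathcal S},\qquad\quad \sup_{\|x\|_2\le1}c_{\mathcal S}(x)=\frac1{\min_{\|y\|_2=1}\phi_{\mathcal S}(y)}. \tag{2}$$

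## III. An Exponential Gap in a Delay Line

We begin with Q1. Let $N\ge3$, $s=1$ and $K\ge N$. Let $D$ be the shift matrix, with $De_i=e_{i+1}$ for $i<N$ and $De_N=0$. Given a finite set $\mathcal A\subset\mathbb R$ and a number $b>1$, let $H$ have the columns
$$(1,\ a,\ b,\ 0,\dots,0)^{\mathsf T},\qquad a\in\mathcal A. \tag{3}$$
The system is controllable and $D$ has nullity one, so it passes the test of [1].

**Theorem 1.** *Consider (3) with either of the following choices:*

- *(a) $\mathcal A=\{0.9,\,1.5,\,2.1\}$, $b=1.08$ and $C=10$.*
- *(b) $b\ge2$ is an integer, $\mathcal A$ consists of the $16b+7$ multiples of $1/4$ of absolute value at most $2b+3/4$, and $C=4$.*

*Every target $x$ is reached by a 1-sparse input with $\|u\|_p\le C\|x\|_p$ for all $p$. In contrast, under any fixed schedule, some target with $\|x\|_2=1$ requires*
$$\|u\|_\infty\ge b^{N/2-1}/\sqrt2,$$
*and the mean energy for a uniformly random unit target is at least $2b^{N-2}/N$.*

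*Proof.* See Appendix A. ∎

Some consequences are worth recording.

- For $p\ge2$ we have $C_{\rm free}\le C$, so the scheduling gap is at least $b^{N/2-1}/(C\sqrt2)$.
- The eigenvalues of the fully actuated Gramian lie between $C^{-2}$ and $\sum_{a\in\mathcal A}(1+|a|+b)^2$. The lower bound follows from the theorem, and the upper bound from Young's convolution inequality. In case (a), they lie in $[0.01,40]$ for every $N$.
- Mean energy is the objective of the schedulers in [3], [4]. In case (a), its optimum over fixed schedules is exponential in $N$, while target-dependent supports achieve at most 100.
- A longer horizon does not help, because $D^N=0$.

**Example 1.** The proof chooses the actuators in one pass over the target. In case (a) with $x=e_1$, it selects $a=0.9,\,1.5,\,2.1,\,0.9,\dots$ at lags $0,1,2,3,\dots$, with input values $1,\,-0.9,\,0.27,\,0.405,\dots$. For $N=400$, magnitude 10 suffices for every unit target, whereas each fixed schedule needs more than $3\times10^6$ for some unit target.

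## IV. Number of Schedules Needed to Serve All Targets

We turn to Q2. A *library* is a nonempty set $\mathcal F$ of schedules. It has *loss* $\lambda$ if
$$\min_{\mathcal S\in\mathcal F}c_{\mathcal S}(x)\le\lambda\min_{\mathcal S}c_{\mathcal S}(x)\qquad\text{for every }x\in\mathbb R^N.$$

Libraries are related to the gap by Bang's theorem [11]. A *plank* is the closed region between two parallel hyperplanes. The theorem implies that if finitely many planks cover a Euclidean ball, then their widths sum to at least its diameter.

**Proposition 1.** *If $\mathcal F$ has loss $\lambda$, then $C_{\rm fix}\le\lambda\,|\mathcal F|\,C_{\rm free}$.*

*Proof.* Assume $C_{\rm free}<\infty$. By (2), each schedule $\mathcal S$ has a unit vector $y_{\mathcal S}$ with $\phi_{\mathcal S}(y_{\mathcal S})\le1/C_{\rm fix}$. Every $x$ in the unit ball satisfies $c_{\mathcal S}(x)\le\lambda C_{\rm free}$ for some $\mathcal S\in\mathcal F$, and therefore
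$$|y_{\mathcal S}^{\mathsf T}x|\le\lambda C_{\rm free}/C_{\rm fix}.$$
Thus $|\mathcal F|$ planks of width $2\lambda C_{\rm free}/C_{\rm fix}$ cover a ball of diameter 2. ∎

The library of all schedules bounds the gap by $Q^K$. This does not bound $\Gamma_p$, since the horizon is arbitrary and longer horizons can keep lowering both costs. The next theorem removes $K$.

**Theorem 2.** *For every $D$, $H$, $K$ and $p$, the following libraries exist:*

- *(a) one with at most $Q^{2N/s}$ schedules and loss $260\,L^3N^3$;*
- *(b) for each $m\in[N]$, one with at most $Q^{(N+m)/s}$ schedules and loss $260\,L^3N^{5+4NL/(sm)}$.*

*Proof.* See Appendix B. ∎

The idea is that a schedule can be summarized by a few columns which dominate every column that could still be added to them. Two such summaries either dominate each other or cannot occur in the same schedule. A random schedule then bounds the number of essentially different summaries.

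**Corollary 1.** *For all parameters, $\Gamma_p(N,L,s)\le260\,L^3N^3\,Q^{2N/s}$. For fixed $L$ and $s$,*
$$\Gamma_p(N,L,s)\le Q^{N/s}\,e^{O(\sqrt{N\log N})}.$$

*Proof.* Apply Proposition 1 to Theorem 2, with $m=\lceil\sqrt{N\ln N}\,\rceil$ in part (b). ∎

The proof of Theorem 2 treats the columns $D^tH_j$ as arbitrary vectors. Both bounds therefore hold for time-varying systems as well.

## V. Exact Growth Rate of the Gap

We now answer Q3 by showing that time-invariant systems attain the rate in Corollary 1.

**Theorem 3.** *Fix $L$, $s$ and $p$. For every sufficiently large $N$, there is an $s$-sparse-controllable system with nilpotent $D$ whose scheduling gap, at every horizon $K\ge\lceil N/s\rceil$, is at least*
$$Q^{N/s}\,e^{-O(\sqrt N)}.$$
*The implied constant depends only on $L$ and $s$.*

*Proof.* See Appendix C. ∎

In this construction, each choice of support acts as a digit with $Q$ possible values. A controller that knows the target uses about $N/s$ such digits to cancel an expensive component of the input. A fixed schedule leaves that component large for some target.

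**Corollary 2.** *For all $1\le s<L$ and $1\le p\le\infty$,*
$$\lim_{N\to\infty}\Gamma_p(N,L,s)^{1/N}=\binom Ls^{1/s}.$$

*Proof.* Combine Corollary 1 and Theorem 3. ∎

We add three remarks.

- The answer to Q2 is also sharp. For fixed $L$ and $s$, Theorem 2(b) shows that $(N/s)\log_2Q+o(N)$ bits of support information per transfer achieve loss $e^{o(N)}$, whatever the horizon. By Proposition 1, the systems of Theorem 3 require $(N/s)\log_2Q-o(N)$ bits for such a loss.
- Corollary 2 remains true if $D$ is required to be invertible. At horizon $\lceil N/s\rceil$, every schedule in our construction has full rank. The costs are therefore continuous under small perturbations of $D$.
- For $s=1$, the extremal rate is $L^N$. The delay lines in Theorem 1(b), whose conditioning does not deteriorate with $N$, give $((L-7)/16)^{N/2}$ up to a factor independent of $N$. For large $L$, this is about half of the extremal exponent.

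## VI. Conclusions

The reduction of sparse controllability to one schedule is exact for unbounded inputs. Under a magnitude or energy bound it can lose a factor $\binom Ls^{N/s+o(N)}$, and no more, for fixed $L$ and $s$. An exponential loss already occurs in a well-conditioned delay line.

We have not determined the exact rate for well-conditioned systems, and we give no efficient construction of the libraries. It also remains open how many additional active actuators a fixed schedule needs in order to close the gap.

## Appendix A: Proof of Theorem 1

Lags $t\ge N$ have no effect. Number the coordinates of the target as $x[0],\dots,x[N-1]$. Suppose lag $t$ uses the actuator with parameter $a_t\in\mathcal A$ and the input value $w_t$. Then (1) is equivalent to
$$w_t=x[t]-a_{t-1}w_{t-1}-b\,w_{t-2},\qquad0\le t<N, \tag{4}$$
where $w_{-1}=w_{-2}=0$. In particular, the schedule and the target determine $w_0,\dots,w_{N-1}$.

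### A. Fixed schedules

Consider targets supported on the first two coordinates. The map $(x[0],x[1])\mapsto(w_0,w_1)$ has determinant 1. For $t\ge2$, the map $(w_{t-2},w_{t-1})\mapsto(w_{t-1},w_t)$ has determinant $b$. Hence the matrix $M$ taking $(x[0],x[1])$ to $(w_{N-2},w_{N-1})$ has determinant $b^{N-2}$.

Its largest singular value is at least $b^{N/2-1}$, which proves the magnitude bound. Its squared Frobenius norm is at least $2b^{N-2}$. The mean energy is $1/N$ times the squared Frobenius norm of the map $x\mapsto w$, and $M$ is a submatrix of that map. This proves the energy bound.

### B. Target-dependent supports in case (a)

Put $z_t=w_t+1.2\,w_{t-1}$ and $V_t=\max\{|w_t|,|z_t|\}$. Write $a_t=1.5-\kappa$, where $\kappa\in\{0,\pm0.6\}$. By (4),
$$w_{t+1}-x[t+1]=(\kappa-0.6)w_t-0.9z_t,\qquad z_{t+1}-x[t+1]=(\kappa+0.6)w_t-0.9z_t.$$
The larger absolute value of these two expressions is
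$$F=|\kappa w_t-0.9z_t|+0.6|w_t|.$$

If $|z_t|\le|w_t|/3$, choose $\kappa=0$. Then $F\le0.9|w_t|$. Otherwise, choose $\kappa=\pm0.6$ with $\kappa w_tz_t\ge0$. Then
$$F=\max\{0.9|z_t|,\ 1.2|w_t|-0.9|z_t|\}\le0.9V_t.$$

In both cases $V_{t+1}\le0.9V_t+|x[t+1]|$. Since $V_0=|x[0]|$, we obtain $|w_t|\le\sum_{i\le t}0.9^{t-i}|x[i]|$. Young's inequality gives $\|w\|_p\le10\|x\|_p$.

### C. Target-dependent supports in case (b)

We maintain $|w_{t-1}|\le2|w_t|$, which holds at $t=0$. If $w_t=0$, then $w_{t-1}=0$, and any actuator gives $w_{t+1}=x[t+1]$.

Otherwise, $w_{t+1}=x[t+1]+\mu w_t$, where $\mu=-a_t-b\,w_{t-1}/w_t$. Since $|b\,w_{t-1}/w_t|\le2b$, a choice of $a_t\in\mathcal A$ can place $\mu$ in either $[1/2,3/4]$ or $[-3/4,-1/2]$. Choose the interval so that $\mu w_t\,x[t+1]\ge0$. In all cases,
$$\tfrac12|w_t|\le|w_{t+1}|\le|x[t+1]|+\tfrac34|w_t|.$$
The left inequality preserves the invariant, and the right one gives $\|w\|_p\le4\|x\|_p$. ∎

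## Appendix B: Proof of Theorem 2

For part (a), set $m=N$ and $k=1$. For part (b), set $k=2+\lfloor2NL/(sm)\rfloor$. Let $\gamma=N^k$. It suffices to construct at most $Q^{(N+m)/s}$ schedules with loss $260NL^3\gamma^2$.

Let $\Omega=\{0,\dots,K-1\}\times[L]$, and attach the column $g_\omega=D^tH_j$ to $\omega=(t,j)$. We regard schedules as subsets of $\Omega$. For $\mathcal B\subseteq\Omega$, define
$$\phi_{\mathcal B}(y)=\|(g_\omega^{\mathsf T}y)_{\omega\in\mathcal B}\|_q,\qquad\mu_{\mathcal B}(y)=\max_{\omega\in\mathcal B}|g_\omega^{\mathsf T}y|,$$
both being zero for the empty set. We use the following terms.

- $\mathcal B$ is *admissible* if it has at most $s$ elements at each lag. A lag with exactly $s$ elements is *full* in $\mathcal B$.
- $\mathcal B$ *$\lambda$-dominates* $\omega$ if $|g_\omega^{\mathsf T}y|\le\lambda\mu_{\mathcal B}(y)$ for all $y$. It dominates a set if it dominates each element. Domination is transitive, with the factors multiplying.
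- $\mathcal B$ is *closed* if it is admissible and $\gamma$-dominates every element of $\Omega$ whose lag is not full in $\mathcal B$.

The proof has four steps. Step A dominates each schedule by a small closed set. Step B selects few representatives among these sets. Step C extends each representative to a schedule. Step D bounds the loss.

### A. Every schedule is dominated by a small closed set

Call a subset of $\Omega$ *independent* if its columns are linearly independent. In a family of independent sets, a *best* set has the largest cardinality and, subject to that, spans a parallelepiped of the largest volume.

Suppose $\mathcal I$ is best in a family that contains all independent subsets of $\mathcal I\cup\{\omega\}$. Then $g_\omega$ lies in the span of the columns of $\mathcal I$, since otherwise $\omega$ could be added. Its coefficients have absolute value at most one, since otherwise an exchange would increase the volume. Hence
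$$\mathcal I\ \text{ $N$-dominates }\ \omega. \tag{5}$$

Fix a schedule $\mathcal S$. Let $\mathcal I_0$ be a best independent subset of $\mathcal S$, and let $\Omega_0=\Omega$. By (5), $\mathcal I_0$ $N$-dominates $\mathcal S$.

Given $\mathcal I_i$ and $\Omega_i$, choose $\mathcal I_{i+1}$ best among the independent sets $\mathcal I\subseteq\mathcal I_i\cup\Omega_i$ for which $\mathcal I_i\cup\mathcal I$ is admissible. Put
$$\mathcal B_i=\mathcal I_i\cup\mathcal I_{i+1},\qquad\Omega_{i+1}=\{\omega\in\Omega_i\setminus\mathcal B_i:\ \text{the lag of $\omega$ is full in }\mathcal B_i\}.$$

By (5), $\mathcal I_{i+1}$ $N$-dominates both $\mathcal I_i$ and $\Omega_i\setminus\Omega_{i+1}$. By induction, $\mathcal I_i$ $N^i$-dominates $\Omega\setminus\Omega_i$ and $N^{i+1}$-dominates $\mathcal S$. Every element at a lag that is not full in $\mathcal B_i$ lies outside $\Omega_{i+1}$. Therefore, whenever $i+1\le k$, the set $\mathcal B_i$ is closed and $\gamma$-dominates $\mathcal S$.

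Stop at the first $i$ with $|\mathcal I_{i+1}\setminus\mathcal I_i|\le m$. In part (a), this is $i=0$. In part (b), $\mathcal B_0$ has at most $2N/s$ full lags, so $|\Omega_1|\le2NL/s$. Each stage $i\ge1$ that does not stop removes more than $m$ of these elements, because
$$\mathcal I_{i+1}\setminus\mathcal I_i\subseteq\Omega_i\setminus\Omega_{i+1}.$$
The stopping index thus satisfies $i+1\le k$ in both cases.

We conclude that $\mathcal S$ is $\gamma$-dominated by a closed set with at most $N+m$ elements.

### B. Choosing representatives

Call two sets *compatible* if their union is admissible. Let $\mathfrak R$ be a maximal family of pairwise incompatible closed sets, each with at most $N+m$ elements.

Every closed set $\mathcal B$ of this size is compatible with some $\mathcal B'\in\mathfrak R$, possibly itself. Each element of $\mathcal B\setminus\mathcal B'$ then lies at a lag that is not full in $\mathcal B'$. Since $\mathcal B'$ is closed, it $\gamma$-dominates $\mathcal B$. By Step A,
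$$\text{every schedule is $\gamma^2$-dominated by a member of }\mathfrak R. \tag{6}$$

To count $\mathfrak R$, draw a schedule uniformly at random. If an admissible set $\mathcal B$ has $b_t$ elements at lag $t$, then the schedule contains $\mathcal B$ with probability
$$\prod_t\prod_{i=0}^{b_t-1}\frac{s-i}{L-i}\ \ge\ \prod_tQ^{-b_t/s}=Q^{-|\mathcal B|/s}.$$
The inequality holds because the $s$ numbers $(s-i)/(L-i)$, $0\le i<s$, decrease and have product $1/Q$.

A schedule contains at most one member of $\mathfrak R$, so these events are disjoint. Hence $|\mathfrak R|\le Q^{(N+m)/s}$.

### C. Completing a closed set

Domination controls each column separately, but many small columns can be useful together. Let $\mathcal B$ be closed, and let $\mathcal U$ consist of all elements of $\Omega$ at lags that are not full in $\mathcal B$. We claim that some schedule $\widehat{\mathcal B}\supseteq\mathcal B$ satisfies
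$$\phi_{\mathcal U}\le258\,NL^3\gamma\,\phi_{\widehat{\mathcal B}}. \tag{7}$$

For $q=\infty$, any completion works, so let $q<\infty$. The columns of $\mathcal U$ lie in the span $Y$ of the columns of $\mathcal B$, and we may assume $Y\ne\{0\}$.

At each lag that is not full, select one of the $L$ elements uniformly and independently. Call the resulting set $\mathcal Z$. Then $\mathcal B\cup\mathcal Z$ is admissible. With $M=32NL^2$, define two norms on $Y$:
$$\|y\|_*=\big(\phi_{\mathcal U}(y)^q+M\gamma^q\mu_{\mathcal B}(y)^q\big)^{1/q},\qquad\|y\|_{\mathcal Z}=\big(\phi_{\mathcal Z}(y)^q+M\gamma^q\mu_{\mathcal B}(y)^q\big)^{1/q}.$$
They satisfy $\|y\|_{\mathcal Z}\le\|y\|_*$.

Fix $y$ with $\|y\|_*=1$. If $\phi_{\mathcal U}(y)^q<1/2$, then $\|y\|_{\mathcal Z}^q>1/2$. Otherwise, $X=\phi_{\mathcal Z}(y)^q$ has mean at least $1/(2L)$. It is a sum of independent terms, which lie in $[0,1/M]$ because $\mathcal B$ is closed. The Chernoff bound gives
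$$\Pr\{X\le\tfrac12\mathbb EX\}\le e^{-M\,\mathbb EX/8}\le e^{-2NL}.$$
In either case, $\|y\|_{\mathcal Z}\ge1/(4L)$ except with probability at most $e^{-2NL}$.

The unit sphere of $\|\cdot\|_*$ has a $1/(8L)$-net with at most $(1+16L)^N$ points. Since $L\ge2$, this is less than $e^{2NL}$. Some choice of $\mathcal Z$ therefore satisfies $\|y\|_{\mathcal Z}\ge1/(4L)$ on the whole net. By the triangle inequality, it satisfies $\|y\|_{\mathcal Z}\ge\|y\|_*/(8L)$ on $Y$. Thus
$$\phi_{\mathcal U}\le8L\,(\phi_{\mathcal Z}+M\gamma\mu_{\mathcal B}).$$
This holds on all of $\mathbb R^N$, because both sides depend only on the orthogonal projection onto $Y$.

Let $\widehat{\mathcal B}$ be any schedule containing $\mathcal B\cup\mathcal Z$. Since $8L(1+M)\le258NL^3$, we obtain (7).

### D. Bounding the loss

Take $\mathcal F=\{\widehat{\mathcal B}:\mathcal B\in\mathfrak R\}$. Given a schedule $\mathcal S$, choose $\mathcal B\in\mathfrak R$ by (6), and let $\mathcal U$ be as in Step C.

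The set $\mathcal S\setminus\mathcal U$ has $s$ elements for each full lag of $\mathcal B$. Its size is therefore at most $|\mathcal B|\le2N$. By (6) and (7),
$$\phi_{\mathcal S}\le\phi_{\mathcal S\setminus\mathcal U}+\phi_{\mathcal U}\le2N\gamma^2\mu_{\mathcal B}+258NL^3\gamma\,\phi_{\widehat{\mathcal B}}\le260NL^3\gamma^2\,\phi_{\widehat{\mathcal B}}.$$
Now (2) gives the claimed loss. ∎

## Appendix C: Proof of Theorem 3

Write $N=sn+d$ with $1\le d\le s$, so that $\lceil N/s\rceil=n+1$. Implied constants depend only on $L$ and $s$, and $n$ is sufficiently large.

Step A turns supports into digits. Step B uses these digits to build planar vectors, none short, such that every direction is nearly orthogonal to one of them. Step C realizes the vectors in a time-invariant system. Step D chooses the scales.

### A. Supports as digits

Let $E\in\mathbb R^{s\times L}$ have entries $E_{ij}=j^{i-1}$. Any $s$ of its columns are independent. For an $s$-element set $J\subseteq[L]$, let $\xi_J$ be the unique vector supported in $J$ with $E\xi_J=\kappa e_s$. Lagrange interpolation gives
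$$\xi_J[j]=\frac{\kappa}{\prod_{i\in J\setminus\{j\}}(j-i)},\qquad j\in J.$$
Fix a positive integer $\kappa$ that makes all these entries integers. The $Q$ vectors $\xi_J$ are distinct, because their supports are distinct.

The entry $\xi_J[L]$ is positive if $L\in J$ and zero otherwise. Both cases occur, since $1\le s<L$. Hence a suitable positive multiple $f_*$ of $e_L$ satisfies
$$\{0,1\}\ \subseteq\ \{f_*^{\mathsf T}\xi_J:|J|=s\}\ \subseteq\ \{0\}\cup[1,\infty). \tag{8}$$

### B. A family of planar vectors

**Lemma 1.** *There exist $f_0,\dots,f_{n-1}\in\mathbb R^L$, vectors $v_*,v_0,\dots,v_{n-1}\in\mathbb R^2$, and $0<\delta\le Q^{-n+O(\sqrt n)}$ such that*
$$\nu(\mathcal S)=v_*+\sum_{t=0}^{n-1}(f_t^{\mathsf T}\xi_{\mathcal S_t})\,v_t$$
*has the following properties:*

- *(i) $\|\nu(\mathcal S)\|_2\ge1$ for every $\mathcal S$.*
- *(ii) For every unit vector $\theta\in\mathbb R^2$, some $\mathcal S$ satisfies $|\theta^{\mathsf T}\nu(\mathcal S)|\le\delta$.*

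*Proof.* Let $k=n-c\lceil\sqrt n\,\rceil$, where the integer constant $c$ is chosen below. By Bertrand's postulate, there is a prime $P$ with $Q^k/2\le P\le Q^k$. For large $n$, the vectors $\xi_J$ are distinct modulo $P$. We use three groups of lags.

*Group 1: fractional parts.* On $k$ lags, choose $f_t$ independently and uniformly from $\{0,\dots,P-1\}^L$. Two different support sequences give the same value of $\sum_tf_t^{\mathsf T}\xi_{\mathcal S_t}$ modulo $P$ with probability $1/P$. Some choice therefore has at most
$$Q^k+Q^{2k}/P\le2Q^{2k}/P$$
ordered pairs of sequences with equal residues. By the Cauchy–Schwarz inequality, at least $P/2$ residues are attained.

Suppose a fraction $\pi$ of the residues is still missing. Add one lag with a random $f_t$, and fix two supports $J\ne J'$. The difference $f_t^{\mathsf T}(\xi_J-\xi_{J'})$ is uniform modulo $P$. The two corresponding translates of the attained set thus miss a fraction $\pi^2$ on average, and we fix a choice that does at least this well. After $\lceil\log_2\log_2P\rceil+1=O(\log n)$ such lags, the missing fraction is below $1/P$, so every residue is attained.

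Set $v_t=(1/P,0)$ on all these lags, and let $R=n\max_J\|\xi_J\|_1$. The group contributes $(\alpha,0)$ to $\nu$, where $|\alpha|\le R$. Modulo 1, the number $\alpha$ can equal any multiple of $1/P$.

*Group 2: integer parts.* Put $A=2^{\lceil\sqrt n\rceil}$, $\rho=2R+1$ and $\ell=\lceil\log_2(A\rho)\rceil=O(\sqrt n)$. Use $\ell$ lags with $f_t=f_*$ and $v_t=(2^i,0)$, for $0\le i<\ell$. By (8), they contribute $(\beta,0)$ with $\beta\ge0$, and $\beta$ can be any integer in $[0,2^\ell-1]$.

Let $\sigma=\alpha+\beta+R+1$. Then $\sigma\ge1$ for every schedule. Moreover,
$$\sigma\ \text{ attains every multiple of $1/P$ in }[\rho,A\rho]. \tag{9}$$
Indeed, given such a value $\sigma$, choose $\alpha\equiv\sigma\pmod 1$. Then $\sigma-\alpha-R-1$ is an integer in $[0,2^\ell-1]$.

*Group 3: scales.* Put $m=\lceil\sqrt n\log_2Q\rceil$, so that $A^m\ge P$. For each $\eta\in\{\pm A^{-i}:0\le i\le m\}$, use one lag with $f_t=f_*$ and $v_t=(2\rho,\ \eta-1)$. Finally, set $v_*=(R+1-2\rho,\ 1)$.

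The three groups use $k+O(\sqrt n)$ lags, with an implied constant independent of $c$. Choose $c$ so that this number is at most $n$. On unused lags, set $f_t=0$ and $v_t=0$.

If all digits $f_t^{\mathsf T}\xi_{\mathcal S_t}$ in Group 3 vanish, then $\nu=(\sigma-2\rho,\,1)$. Otherwise, (8) shows that the first coordinate of $\nu$ is at least $\sigma\ge1$. This proves (i).

For (ii), note that setting one digit in Group 3 to 1 and the others to 0 gives $\nu=(\sigma,\eta)$. Let $\theta=(\theta_1,\theta_2)$ be a unit vector. There are three cases.

1. Suppose $|\theta_2|\le\rho|\theta_1|$. Use $\nu=(\sigma-2\rho,1)$. By (9) and $A\ge3$, we can place $\sigma-2\rho$ within $1/P$ of $-\theta_2/\theta_1$. Then $|\theta^{\mathsf T}\nu|\le1/P$.
2. Suppose $\rho|\theta_1|<|\theta_2|\le\rho A^{m+1}|\theta_1|$. Choose $\eta$ with $-\eta\theta_2/\theta_1\in[\rho,A\rho]$, and choose $\sigma$ within $1/P$ of this number. Then $\nu=(\sigma,\eta)$ gives $|\theta^{\mathsf T}\nu|\le1/P$.
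3. Suppose $|\theta_2|>\rho A^{m+1}|\theta_1|$. Then $\nu=(\rho,A^{-m})$ gives $|\theta^{\mathsf T}\nu|\le2A^{-m}\le2/P$.

Thus (ii) holds with $\delta=2/P\le4Q^{-k}$. ∎

### C. A time-invariant realization

Split the state into blocks $x[0],\dots,x[n-1]\in\mathbb R^s$ and $x[n]\in\mathbb R^d$. Let $\Pi:\mathbb R^s\to\mathbb R^d$ keep the first $d$ coordinates. Let $D_0$ move each block to the next one, applying $\Pi$ on entry to block $n$ and discarding the old block $n$. Then $D_0^{n+1}=0$, so only lags $0,\dots,n$ matter.

For $\varepsilon>0$, let block row 0 of $H$ be $E$. For $1\le i\le n$, let block row $i$ be $\varepsilon e_1f_{n-i}^{\mathsf T}$. For the pair $(D_0,H)$, equation (1) becomes
$$x[i]=Eu_i+\varepsilon e_1\sum_{t<i}f_{n-i+t}^{\mathsf T}u_t\quad(i<n),\qquad x[n]=\Pi Eu_n+\varepsilon e_1\sum_{t<n}f_t^{\mathsf T}u_t. \tag{10}$$
These equations are block triangular. Under any schedule, they determine $u_0,\dots,u_{n-1}$ uniquely and can then be solved for $u_n$. Hence every schedule reaches every target.

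For $\theta\in\mathbb R^2$, define the target $X\theta$, which is linear in $\theta$, by
$$x[t]=\kappa\,(v_t^{\mathsf T}\theta)\,e_s\quad(t<n),\qquad x[n]=-\varepsilon\,(v_*^{\mathsf T}\theta)\,e_1.$$
With $n$ fixed and $\varepsilon\to0$, the linear map $\theta\mapsto u_t$ converges to $\theta\mapsto(v_t^{\mathsf T}\theta)\,\xi_{\mathcal S_t}$ for each $t<n$. The last equation in (10) therefore reads
$$\Pi Eu_n=-\varepsilon\,\big(\theta^{\mathsf T}\nu_\varepsilon(\mathcal S)\big)\,e_1.$$
Here $\nu_\varepsilon(\mathcal S)$ does not depend on $\mathcal S_n$ and tends to $\nu(\mathcal S)$. There are finitely many schedules, so we can fix $\varepsilon>0$ with
$$\|\nu_\varepsilon(\mathcal S)-\nu(\mathcal S)\|_2\le\min\{\delta,1/2\}\qquad\text{for all }\mathcal S.$$

Let $\tau(J)\in(0,\infty)$ be the least $\ell_p$ norm of a solution of $\Pi Eu=e_1$ supported in $J$, and let $\tau_*=\min_J\tau(J)$. The least possible value of $\|u_n\|_p$ is
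$$\psi_{\mathcal S}(\theta)=\varepsilon\,\tau(\mathcal S_n)\,|\theta^{\mathsf T}\nu_\varepsilon(\mathcal S)|.$$
Since $\mathcal S_n$ can be chosen separately from the other supports, Lemma 1 gives
$$\min_{\mathcal S}\max_{\|\theta\|_2\le1}\psi_{\mathcal S}(\theta)\ge\tfrac12\varepsilon\tau_*,\qquad\max_{\|\theta\|_2\le1}\min_{\mathcal S}\psi_{\mathcal S}(\theta)\le2\delta\,\varepsilon\tau_*. \tag{11}$$

### D. Choosing the scales

Let $D=rD_0$ with $r>0$. Reaching the same target now requires the inputs $r^{-t}u_t$. As $r\to0$, lag $n$ dominates the cost:
$$r^n\,c_{\mathcal S}(X\theta)\longrightarrow\psi_{\mathcal S}(\theta),$$
uniformly over schedules and over $\|\theta\|_2\le1$. Let $\mathcal E_0=\{X\theta:\|\theta\|_2\le1\}$. The two bounds in (11) have ratio $1/(4\delta)$, so we can fix $r>0$ with
$$\min_{\mathcal S}\max_{x\in\mathcal E_0}c_{\mathcal S}(x)>\frac1{5\delta}\,\max_{x\in\mathcal E_0}\min_{\mathcal S}c_{\mathcal S}(x). \tag{12}$$

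It remains to replace $\mathcal E_0$ by a ball. For $\zeta>0$, let $T=(XX^{\mathsf T}+\zeta^2I)^{1/2}$, and let $\mathcal E_\zeta$ be the image of the Euclidean unit ball under $T$. For all $y$,
$$\|X^{\mathsf T}y\|_2\le\|Ty\|_2\le\|X^{\mathsf T}y\|_2+\zeta\|y\|_2.$$
Comparing support functions, we see that $\mathcal E_\zeta$ contains $\mathcal E_0$ and lies within distance $\zeta$ of it.

Each of the finitely many functions $c_{\mathcal S}$ is a norm on $\mathbb R^N$, and so is Lipschitz. Hence (12) remains true with $\mathcal E_\zeta$ in place of $\mathcal E_0$ when $\zeta$ is small.

The system $(T^{-1}DT,\ T^{-1}H)$ is $s$-sparse-controllable and has a nilpotent transfer matrix. Its unit ball of targets corresponds to $\mathcal E_\zeta$. At every horizon $K\ge n+1$, its scheduling gap is therefore at least
$$\frac1{5\delta}\ge Q^{n-O(\sqrt n)}\ge Q^{N/s}\,e^{-O(\sqrt N)}.\qquad∎$$
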